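# Exact comparison of componentwise Bregman divergence estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Screening by Bregman divergence (BD) ranks covariates by the slopes of one-covariate fits, and leaves the loss and the link to the user. We ask how far two choices can disagree on the same data. For any two convex choices, we determine the range of the ratio of their slopes, with no model or tail assumption. Two consequences hold for every sample in which the fits exist. Under the logit link, the exponential-loss slope is at most twice as large as the slope from any other convex BD, and no other loss has this property. The logistic regression slope is at least 1.4 times as large as the probit slope, and the best constant is below 1.418. Screened sets are therefore nested, whatever the dimensionality. In contrast, linearly independent BDs can rank the covariates in arbitrarily prescribed orders, and two inequivalent losses can return any two non-parallel coefficient vectors in a joint fit.

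**MSC 2020 subject classifications:** Primary 62J12; secondary 62F35, 26D15.

**Keywords and phrases:** Bregman divergence, exponential loss, probit regression, quasi-likelihood, sure screening.

## 1. Introduction

Marginal screening reduces a very large set of covariates by fitting each one separately. It was developed in [5] for linear models and in [6] for generalized linear models. [9] treats nonparametric fits under convex losses.

Zhang, Guo and Chai [16] allow a general BD to be combined with a general link, so each covariate has an infinite-dimensional family of marginal slopes. They show that each slope is comparable to the covariance with the response. The constants depend on the loss and on assumed bounds for the covariates and coefficients. In their simulations, screening with the deviance and exponential losses gives almost identical results. However, the covariates in that experiment are binary. The marginal model is then saturated, and the two slopes must coincide whenever they exist.

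This leaves a basic question. *Given the slope under one loss, what can the slope under another loss be?*

Earlier answers concern signs or approximations. [11] proved that in binary regression with a log-concave link distribution, the slope has the sign of the difference of the class means. The rule that logit coefficients are about 1.6 times probit coefficients ([1]) is supported in [8] by Taylor expansions and simulation. [10] showed that convex criteria give parallel coefficient vectors in single-index models whose design satisfies a linearity condition. [12] showed that the choice of Bregman loss can matter under misspecification.

The closest general result is in [2], which extends the comparison theory of means in [4]. It characterizes, by a pointwise inequality between estimating functions, when one estimator of a *single* parameter dominates another on all samples. Our criterion is of this kind. That theory does not cover regression slopes, because each loss also fits its own intercept. We eliminate both intercepts by centering at a point where the two fitted mean curves cross, and we prove that this loses nothing. To our knowledge, the resulting bounds are the first sharp distribution-free comparisons between the magnitudes of these slopes.

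Section 2 gives the setting. Section 3 presents the comparison theorem and evaluates its constants. Section 4 treats rankings and joint fits, and Section 5 gives two explicit data sets. Conditions and proofs are in the Appendix.

## 2. Regression setting and Bregman divergence

### 2.1. Losses and links

Let $Y$ take values in a set $\mathcal Y\subseteq\mathbb R$ with at least two points, and let $I$ be the interior of the convex hull of $\mathcal Y$. A concave function $q$ generates the BD
$$Q(y,\mu)=-q(y)+q(\mu)+(y-\mu)q'(\mu).$$
With a link $F:I\to\mathbb R$, the pair $L=(Q,F)$ has score
$$\psi(y,\theta)=\frac{\partial}{\partial\theta}Q\{y,F^{-1}(\theta)\}=w(\theta)\{F^{-1}(\theta)-y\},\qquad w(F(\mu))=-\frac{q''(\mu)}{F'(\mu)}.$$

All pairs are assumed to satisfy Conditions B1–B2 in the Appendix, which require smoothness and strict convexity in $\theta$. Two pairs are *equivalent* if $F_2$ is an affine function of $F_1$ and $q_2''$ is a multiple of $q_1''$. Equivalent pairs always give the same fitted means.

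### 2.2. Componentwise fits

Let $X$ be a nonconstant covariate. The *fit* under $L$ is the line $\alpha+\beta x$ that solves
$$E\{\psi(Y,\alpha+\beta X)\}=E\{X\psi(Y,\alpha+\beta X)\}=0,\tag{2.1}$$
with both integrands integrable. It is unique because $\psi$ is strictly increasing in $\theta$. Denote its slope by $\beta(L)$. Fits on a vector of covariates are defined in the same way. **Statements about fits always refer to distributions for which those fits exist.**

The distribution in (2.1) is arbitrary. For the empirical distribution of $(X_j,Y)$, the slope is the componentwise minimum-BD estimator $\widehat\beta_j^{\rm CR}(L)$ of [16]. The screened set at threshold $\gamma$ is
$$\widehat{\mathcal M}_\gamma(L)=\{1\le j\le p:|\widehat\beta_j^{\rm CR}(L)|\ge\gamma\}.$$

## 3. Comparison of componentwise minimum-BD estimators

### 3.1. The range of the ratio of two slopes

Define the normalized score
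$$S(y,\mu,t)=\psi(y,F(\mu)+t)/w(F(\mu)).$$
It is affine in $y$, strictly increasing in $t$, and equal to $\mu-y$ at $t=0$. For pairs $L_1,L_2$ and $k>0$, consider the condition
$$t\,\{S_2(y,\mu,kt)-S_1(y,\mu,t)\}\ge0\quad\text{for all }y\in\mathcal Y,\ \mu\in I,\ t\in\mathbb R.\tag{3.1}$$
Let $K(L_2,L_1)$ be the infimum of the values of $k$ satisfying (3.1), with $\inf\emptyset=\infty$.

**Theorem 1.** *Assume Conditions* B1–B2.

(i) *For every distribution, $\beta(L_1)$ and $\beta(L_2)$ are both zero or have the same sign. In the latter case,*
$$\frac1{K(L_1,L_2)}\le\frac{\beta(L_2)}{\beta(L_1)}\le K(L_2,L_1).\tag{3.2}$$

(ii) *Every number strictly between these bounds is the ratio for some finitely supported distribution. The ratios from finite samples are dense in the same interval.*

Applying part (i) to each covariate gives the following.

**Corollary 1.** *If $K=K(L_2,L_1)<\infty$, then $\widehat{\mathcal M}_{K\gamma}(L_2)\subseteq\widehat{\mathcal M}_\gamma(L_1)$ for every sample, every $p$ and every $\gamma>0$.*

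**Remark 1.** The bounds remain sharp for standardized covariates with weak signals. In the distributions constructed for part (ii), the two fitted mean curves meet at a point $x_0$. Add mass at $X=x_0$, with conditional mean equal to the common fitted value. Neither fit changes, while $\operatorname{var}(X)$, and hence the standardized slopes, can be made arbitrarily small.

**Remark 2.** If $w_1$ and $w_2$ are constant, as for canonical links, then (3.1) gives $K(L_2,L_1)=\sup_I F_2'/F_1'$. This settles the case $I=\mathbb R$, where B2 forces $w$ to be constant.

### 3.2. An extremal property of the exponential loss

In this subsection, fix one of two settings: binary responses with the logit link, or $\mathcal Y=\{0,1,2,\ldots\}$ with the log link. A BD is then determined, up to a constant factor, by
$$\lambda(\theta)=1-\frac{\partial}{\partial\theta}\log\psi(0,\theta).$$
Convexity confines $\lambda$ to $[0,1)$; see [13] for the binary case. The main examples are as follows.

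- The Bernoulli deviance (DEV) has $\lambda(\theta)=e^\theta/(1+e^\theta)$.
- The exponential loss (EXP), $\exp\{-(y-\frac12)\theta\}$, which underlies AdaBoost ([7]), has $\lambda\equiv1/2$.
- The quasi-likelihood with variance function $\mu^\xi$, $1\le\xi<2$, has $\lambda\equiv\xi-1$.

Write $L_*$ for the pair with $\lambda\equiv1/2$. It is EXP for binary responses and the quasi-likelihood with $\xi=3/2$ for counts.

**Theorem 2.** *In either setting, the following statements hold.*

(i) *If one of $\lambda_1,\lambda_2$ is a constant in $(0,1)$, then*
$$K(L_2,L_1)=\sup_\theta\max\Big\{\frac{\lambda_1(\theta)}{\lambda_2(\theta)},\frac{1-\lambda_1(\theta)}{1-\lambda_2(\theta)}\Big\}.$$

(ii) *For every $L_2$,*
$$\sup_{L_1}K(L_2,L_1)=\frac1{\inf_\theta\min\{\lambda_2(\theta),1-\lambda_2(\theta)\}}.$$
*Hence $|\beta(L_*)|\le2|\beta(L)|$ for every $L$ and every distribution. Up to equivalence, $L_*$ is the only pair with this property.*

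In particular, $\beta({\rm EXP})/\beta({\rm DEV})$ takes every value in $(0,2)$ and never exceeds 2. For two quasi-likelihoods with $1<\xi_1<\xi_2<2$, the sharp bounds are
$$\frac{\xi_1-1}{\xi_2-1}\le\frac{\beta(L_2)}{\beta(L_1)}\le\frac{2-\xi_1}{2-\xi_2}.$$

**Corollary 2.** *For every sample, every $p$ and every $\gamma>0$,*
$$\widehat{\mathcal M}_{2\gamma}(L_*)\subseteq\bigcap_L\widehat{\mathcal M}_\gamma(L)\subseteq\widehat{\mathcal M}_\gamma(L_*).$$

Thus one fit per covariate identifies, up to a factor of two in the threshold, the variables that all BDs retain. A sure screening result for $L_*$ transfers to all BDs simultaneously, including one chosen after seeing the data. Conversely, a bound on the number of variables retained by any BD transfers to $L_*$.

### 3.3. Comparison of logistic and probit regression

Now take the Bernoulli deviance with two different links. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
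$$\bar\Phi=1-\Phi,\qquad R=\bar\Phi/\phi,\qquad C=\Phi R.$$

**Theorem 3.** *Define*
$$c_*=\inf\Big\{\frac1{\eta+z}\log\frac{\Phi(z)^2/\phi(z)}{R(\eta)-C(z)}:\ \eta\ne-z,\ R(\eta)>C(z)\Big\}.$$
*Then $|\beta({\rm logit})|\ge c_*|\beta({\rm probit})|$ for every distribution, and every ratio larger than $c_*$ occurs. Moreover,*
$$1.4\le c_*<1.418.$$

For a two-valued covariate, the ratio is a difference quotient of $\operatorname{logit}\circ\,\Phi$, so it is at least $\sqrt{8/\pi}\approx1.596$. Theorem 3 shows that this familiar factor fails as a lower bound for general covariates, although a slightly smaller one holds. We do not have a closed form for $c_*$.

## 4. Rankings and the two-step procedure

The two-step procedure of [16] keeps a fixed number of top-ranked covariates and then fits them jointly. The next two results show how far the choice of loss can affect each operation. The first is a regression analogue of Saari's theorem on linearly independent voting rules ([14]).

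**Theorem 4.** *Let $L_1,\ldots,L_N$ share a link, and let $q_1'',\ldots,q_N''$ be linearly independent. Prescribe any $N$ strict rankings of $\{1,\ldots,p\}$. There is a finitely supported distribution, with standardized and identically distributed covariates, under which the absolute marginal slopes from $L_i$ follow the $i$th ranking for every $i$.*

In particular, the sets of top-ranked covariates can be pairwise disjoint.

**Theorem 5.** *Let $L_1,L_2$ be inequivalent. Let $\boldsymbol\beta_1,\boldsymbol\beta_2\in\mathbb R^d$ be linearly independent, and let $\alpha_1,\alpha_2\in\mathbb R$. There is a finitely supported distribution with $\operatorname{var}(\boldsymbol X)$ nonsingular whose fit under $L_i$ is $\alpha_i+\boldsymbol x^T\boldsymbol\beta_i$, for $i=1,2$.*

For example, logistic and probit regression can return the coefficient vectors $(1,0)$ and $(0,1)$ on the same distribution. So Theorem 1 has no coordinatewise analogue for unpenalized joint fits or for conditional screening ([3]).

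## 5. Numerical illustration

Two binary data sets illustrate the ends of the range of $\beta({\rm EXP})/\beta({\rm DEV})$.

*A ratio near zero.* Take $3\ell$ copies of each of $(x,y)=(1,1)$ and $(-1,0)$, and one copy of each of $(-\ell,1)$ and $(\ell,0)$. Both intercepts vanish by symmetry. Equation (2.1) gives $\beta({\rm EXP})=2\log 3/(\ell+1)$. For DEV it gives $3/(1+e^\beta)=1/(1+e^{-\ell\beta})<1$, so $\beta({\rm DEV})>\log2$ for every $\ell$.

*A ratio near two.* Take 100 copies of $(1,1)$, 50 copies of $(-1,1)$ and one copy of $(0,0)$. Then $\beta({\rm EXP})=\log2$. The means $\mu_x$ fitted by DEV satisfy $100(1-\mu_1)=50(1-\mu_{-1})=\mu_0/2$, so $\mu_{-1}>0.99$. Therefore
$$2\beta({\rm DEV})=\log2+\log(\mu_1/\mu_{-1})<\log2+0.0101,$$
and the ratio exceeds 1.97.

## Appendix: Proofs of main results

**Notation.** For two pairs, put $H=F_2\circ F_1^{-1}$. For affine predictors $\theta_i(x)$, put $m_i(x)=F_i^{-1}(\theta_i(x))$.

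**Conditions.** These correspond to A3–A4 of [16]. Their conditions on boundedness and tails are not used.

B1. The function $q$ is finite on $\mathcal Y$, and is $C^3$ on $I$ with $q''<0$. The link $F$ is a $C^2$ bijection from $I$ onto $\mathbb R$ with $F'>0$.

B2. $\partial\psi(y,\theta)/\partial\theta>0$ for all $y\in\mathcal Y$ and $\theta\in\mathbb R$.

The constructions in Theorems 1 and 5 use the following separation lemma.

**Lemma 1.** *Let $\theta_1,\theta_2$ be affine functions on $\mathbb R^d$. Suppose that no finitely supported distribution with $\operatorname{var}(\boldsymbol X)$ nonsingular has them as its fits under $L_1,L_2$. Then there are affine functions $A_1,A_2$, not both zero, such that*
$$A_2(x)\psi_2(y,\theta_2(x))\ge A_1(x)\psi_1(y,\theta_1(x))\tag{A.1}$$
*for all $x$ and all $y\in\mathcal Y\cup I$. Furthermore,*
$$A_i(x)\{m_2(x)-m_1(x)\}\ge0,\qquad i=1,2.\tag{A.2}$$

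*Proof.* Consider the convex cone in $\mathbb R^{2d+2}$ generated by the vectors
$$V(x,y)=\big((1,x)\,\psi_1(y,\theta_1(x)),\ (1,x)\,\psi_2(y,\theta_2(x))\big),\qquad x\in\mathbb R^d,\ y\in\mathcal Y.$$
Suppose it is the whole space. Choose $d+1$ points $(x_l,y_l)$ with the $x_l$ affinely independent. Then $-\sum_lV(x_l,y_l)$ is a finite nonnegative combination of generators. Normalizing the weights gives a finitely supported distribution with $EV=0$ and nonsingular covariance, contrary to the hypothesis.

The cone therefore lies in a closed half-space through the origin. This is (A.1) for $y\in\mathcal Y$, and it extends to $I$ because both sides are affine in $y$. Taking $y=m_1(x)$ and $y=m_2(x)$ gives (A.2). □

**Proof of Theorem 1.** We first prove part (i). Write $\beta_i=\beta(L_i)$. Suppose the fitted curves meet, say $m_1(x_0)=m_2(x_0)=\mu$. With $U=X-x_0$, equations (2.1) yield
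$$E\big[U\{S_2(Y,\mu,\beta_2U)-S_1(Y,\mu,\beta_1U)\}\big]=0.\tag{A.3}$$

Suppose the assertion about signs fails. Replacing $X$ by $-X$ if necessary, we have $\beta_1\le0\le\beta_2$, not both zero. At least one curve sweeps out all of $I$, while the other is constant or moves in the opposite direction, so the curves meet. The functions $S_1,S_2$ agree at $t=0$ and increase strictly in $t$. The integrand in (A.3) is therefore positive whenever $U\ne0$, a contradiction.

We may now assume $\beta_1,\beta_2>0$. Let $k$ satisfy (3.1), which then also holds for $y\in I$. Taking $t>0$ and $y=F_1^{-1}(F_1(\mu)+t)$ gives
$$0<F_2(y)-F_2(\mu)\le kt.$$
Thus $H$ is $k$-Lipschitz.

If $\beta_2>k\beta_1$, then $\theta_2(x)-H(\theta_1(x))\to\pm\infty$ as $x\to\pm\infty$, so the curves meet. Whenever $U\neq0$, the integrand in (A.3) strictly exceeds
$$U\{S_2(Y,\mu,k\beta_1U)-S_1(Y,\mu,\beta_1U)\}\ge0.$$
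This is again a contradiction. Hence $\beta_2\le k\beta_1$, which proves the upper bound. Exchanging the pairs gives the lower bound.

For part (ii), fix $r$ strictly between the bounds. There are two cases.

*Case 1: $F_2-rF_1$ takes the same value at two distinct points $\mu,\mu'\in I$.* Let $X$ take the values $F_1(\mu)$ and $F_1(\mu')$. Give $Y$ finitely supported conditional distributions with means $\mu$ and $\mu'$. Both fits reproduce these means, so $\beta_1=1$ and $\beta_2=r$.

*Case 2: $F_2-rF_1$ is injective, and hence strictly monotone.* After exchanging the pairs and replacing $r$ by $1/r$ if necessary, we may assume that it decreases. Then $F_2'<rF_1'$ on a dense subset of $I$. Since $r<K(L_2,L_1)$, there are $y_0,\mu,t_0$ with
$$t_0\{S_2(y_0,\mu,rt_0)-S_1(y_0,\mu,t_0)\}<0.\tag{A.4}$$
By continuity, we may take $\mu$ in that dense subset.

Put $\theta_1(x)=F_1(\mu)+x$ and $\theta_2(x)=F_2(\mu)+rx$. Then $m_2-m_1$ vanishes at zero with positive derivative. Suppose that no finitely supported distribution has these fits, and apply Lemma 1. By (A.2), $A_i(x)=c_ix$, where $c_1,c_2\ge0$ are not both zero. Divide (A.1) by $x>0$ and let $x\downarrow0$ to obtain
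$$\{c_2w_2(F_2(\mu))-c_1w_1(F_1(\mu))\}(\mu-y)\ge0\quad\text{for all }y\in I.$$
Hence $c_2w_2(F_2(\mu))=c_1w_1(F_1(\mu))>0$. Dividing (A.1) at $(x,y)=(t_0,y_0)$ by this number contradicts (A.4). So the ratio $r$ is attained.

Finally, the Jacobian of (2.1) is positive definite by B2. By the implicit function theorem, the fits persist and vary continuously under small changes of the masses. Rational masses correspond to finite samples, which proves the density statement. □

**Proof of Theorem 2.** Put $b(\theta)=\psi(0,\theta)$ and $a(\theta)=e^{-\theta}b(\theta)$. Then $(\log a)'=-\lambda$ and $(\log b)'=1-\lambda$. The score is $(1-y)b-ya$ for binary responses and $b-ya$ for counts, so B2 implies $0\le\lambda<1$. With $\theta=F(\mu)$, the normalized scores in the two settings are
$$(1-y)\mu\frac{b(\theta+t)}{b(\theta)}-y(1-\mu)\frac{a(\theta+t)}{a(\theta)}
\qquad\text{and}\qquad
\mu\frac{b(\theta+t)}{b(\theta)}-y\frac{a(\theta+t)}{a(\theta)}.$$
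Take $y=0$, and then $y=1$ in the binary case or $y\to\infty$ for counts. This shows that (3.1) holds exactly when it holds separately for the terms in $b$ and in $a$. After taking logarithms, these two conditions say that, for all $\theta$ and $t\ne0$,
$$\begin{aligned}
k\int_0^1\{1-\lambda_2(\theta+ukt)\}\,du&\ge\int_0^1\{1-\lambda_1(\theta+ut)\}\,du,\\
k\int_0^1\lambda_2(\theta+ukt)\,du&\ge\int_0^1\lambda_1(\theta+ut)\,du.
\end{aligned}\tag{A.5}$$
Letting $t\to0$ gives $k(1-\lambda_2)\ge1-\lambda_1$ and $k\lambda_2\ge\lambda_1$ pointwise. If either function is constant, these pointwise inequalities also imply (A.5). This proves part (i).

Since $0\le\lambda_1\le1$, (A.5) holds whenever $k\inf\min(\lambda_2,1-\lambda_2)\ge1$. For the matching lower bound in part (ii), apply part (i) with $\lambda_1\equiv c$, and let $c$ tend to 0 and to 1. Such losses exist for every $c\in(0,1)$. For binary responses take $q(\mu)=\mu^{1-c}(1-\mu)^c$, and for counts take $q(\mu)=\mu^{1-c}$. The resulting supremum is at most 2 only when $\lambda_2\equiv1/2$. □

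**Proof of Theorem 3.** The function $\operatorname{logit}\circ\,\Phi$ has derivative $1/C$, which is unbounded. The Lipschitz property found in the proof of Theorem 1 therefore gives $K({\rm logit},{\rm probit})=\infty$.

For the other direction, it suffices by symmetry to check (3.1) at $y=0$. Writing $\mu=\bar\Phi(z)$, we have
$$S_{\rm probit}(0,\mu,s)=\frac{\mu R(-z)}{R(s-z)},\qquad
S_{\rm logit}(0,\mu,\kappa s)=\frac{\mu}{\mu+(1-\mu)e^{-\kappa s}}.$$
Put $\eta=s-z$ and $D(z)=\Phi(z)^2e^{-\kappa z}/\phi(z)$. Taking reciprocals shows that (3.1) holds with $k=1/\kappa$ exactly when
$$(\eta+z)\Psi_z(\eta)\ge0\ \text{ for all }z,\eta,\qquad
\Psi_z(\eta)=C(z)+D(z)e^{-\kappa\eta}-R(\eta).\tag{A.6}$$
Solving for $\kappa$ gives $K({\rm probit},{\rm logit})=1/c_*$, and Theorem 1 applies. The choice $(z,\eta)=(1.5,0.5)$ gives $c_*\le\frac12\log(6.724/0.395)<1.418$. The lower bound is Lemma 2. □

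**Lemma 2.** *Inequality* (A.6) *holds for $\kappa=1.4$.*

*Proof.* The numerical values below are evaluations of $\Phi$ and elementary functions at the stated points.

*Step 1: preliminary bounds.* We have
$$R(\eta)=\int_0^\infty e^{-\eta t-t^2/2}dt,\qquad R'=\eta R-1.$$
So $R$, $-R'$ and $R''$ are positive, decreasing and log-convex. Consequently $v=-R/R'$ increases, and
$$v(\eta)=\eta-R''(\eta)/R'(\eta)\le\eta+R(0)<\eta+1.26\qquad(\eta\ge0).$$
For $x\ge0.9$ we have $1/R(x)>1$, so $(x+1.26)^j\bar\Phi(x)$ decreases there for $j=1,2$. Evaluating at 0.9 and 2.4 gives
$$\kappa v(x)\bar\Phi(x)<1\quad(x\ge0.9),\qquad 2\kappa^2v(x)^2\bar\Phi(x)<1\quad(x\ge2.4).\tag{A.7}$$

The normal hazard $1/R$ is convex on $\mathbb R$ ([15]). Since $1/C(z)=1/R(z)+1/R(-z)$, the even function $C$ decreases in $|z|$. The tangent to $1/R$ at zero also shows that, for $z\le0$,
$$(\log D)'(z)=2/R(-z)+z-\kappa\ge2\sqrt{2/\pi}-\kappa>0.$$

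*Step 2: the case $|z|\le0.9$.* Put
$$g(\eta)=R(\eta)+R'(\eta)/\kappa=\{(\eta+\kappa)R(\eta)-1\}/\kappa,\qquad W_z(\eta)=e^{\kappa\eta}\Psi_z(\eta).$$
Then
$$W_z(-z)=0,\qquad W_z'(\eta)=\kappa e^{\kappa\eta}\{C(z)-g(\eta)\}.$$
The function
$$e^{\kappa\eta}g'(\eta)=\kappa^{-1}\int_0^\infty t(t-\kappa)e^{-\eta(t-\kappa)-t^2/2}dt$$
is strictly decreasing. Moreover, $g'(-0.4)>0$ and $-0.0104<g'(-0.3)<0$. Thus $g$ is unimodal with mode $\eta^*\in(-0.4,-0.3)$, and $|g'|\le0.0104e^{0.14}<0.012$ on $[\eta^*,-0.3]$. As $g(-0.3)<0.5588$, it follows that
$$\max g<0.56<C(0.9).$$
So $W_z$ increases when $|z|\le0.9$, and (A.6) holds.

For other $z$, the same argument applies unless $\{g>C(z)\}$ is a nonempty interval $(\eta_1,\eta_2)$. This interval is bounded and contains $\eta^*$. The function $W_z$ decreases on it and increases on either side.

*Step 3: the case $z\le-0.9$.* With $x=-z$, (A.7) gives
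$$g(x)=R(x)\Big\{1-\frac1{\kappa v(x)}\Big\}<C(z).$$
Hence $-z\ge\eta_2$, and it remains only to show that $W_z(\eta_1)\le0$. Both $C$ and $D$ increase on $(-\infty,0]$, and $\eta_1<0.9$. By Step 2, $\Psi_z(\eta_1)\le\Psi_{-0.9}(\eta_1)\le0$.

*Step 4: reduction for $z\ge0.9$.* For $0.9\le z\le1.4$, we have $g(-z)\le g(-0.9)<0.39<C(z)$. For larger $z$, we have $g(-z)<0$. Hence $-z\le\eta_1$, and it remains only to show that $W_z(\eta_2)\ge0$. It suffices that $(C(z),D(z))$ belongs to
$$\mathcal S=\{(s_1,s_2):s_1+s_2e^{-\kappa\eta}\ge R(\eta)\text{ for all }\eta\ge\eta^*\}.$$
This set is convex and is preserved by increasing either coordinate.

Put $G(\zeta)=-R'(\zeta)e^{\kappa\zeta}/\kappa$. For $\zeta\ge\eta^*$, the point $(g(\zeta),G(\zeta))$ lies in $\mathcal S$. Indeed, the function
$$\eta\mapsto e^{\kappa\eta}\{g(\zeta)-R(\eta)\}+G(\zeta)$$
vanishes at $\zeta$ and has derivative $\kappa e^{\kappa\eta}\{g(\zeta)-g(\eta)\}$. Its minimum over $[\eta^*,\infty)$ is therefore zero.

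*Step 5: the case $0.9\le z\le2.4$.* In Table 1, $C$ and $D$ are rounded down, while $g$ and $G$ are rounded up.

**Table 1.** *Values showing that $0.99\,(C(z),D(z))\in\mathcal S$ at nine nodes.*

| $z$ | $C(z)$ | $D(z)$ | $\zeta$ | $g(\zeta)$ | $G(\zeta)$ |
|---|---|---|---|---|---|
| 0.9 | 0.5644 | 0.7097 | −0.2 | 0.5555 | 0.6998 |
| 1.1 | 0.5382 | 0.7351 | 0.1 | 0.5278 | 0.7264 |
| 1.3 | 0.5101 | 0.7712 | 0.3 | 0.5023 | 0.7604 |
| 1.5 | 0.4813 | 0.8233 | 0.5 | 0.4751 | 0.8082 |
| 1.7 | 0.4527 | 0.8983 | 0.7 | 0.4481 | 0.8709 |
| 1.9 | 0.4250 | 1.005 | 0.95 | 0.4159 | 0.9733 |
| 2.1 | 0.3989 | 1.159 | 1.2 | 0.3863 | 1.108 |
| 2.3 | 0.3745 | 1.380 | 1.4 | 0.3645 | 1.242 |
| 2.4 | 0.3630 | 1.525 | 1.7 | 0.3350 | 1.501 |

Let $z=(1-\tau)z'+\tau z''$ lie between adjacent nodes, and let $f$ be $C$ or $D$. Both $|z''-z'|$ and $|\log f(z'')-\log f(z')|$ are at most 0.2. Since $\Phi$ and $\bar\Phi$ are log-concave, so is $f(z)e^{-z^2/2}$. Therefore
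$$f(z)\ge e^{-0.2^2/8}f(z')^{1-\tau}f(z'')^\tau\ge e^{-0.01}\{(1-\tau)f(z')+\tau f(z'')\}.$$
The second inequality is Hoeffding's lemma, $\log Ee^Z\le EZ+\delta^2/8$ for a variable $Z$ with range of length $\delta$. As $e^{-0.01}>0.99$, convexity gives $(C(z),D(z))\in\mathcal S$.

*Step 6: the case $z\ge2.4$.* Take $\zeta=z-1/\kappa$. Taylor's theorem, the bound $R''\ge R/v^2$ and (A.7) give
$$g(\zeta)\le R(z)-\frac{R''(z)}{2\kappa^2}\le R(z)\Big\{1-\frac1{2\kappa^2v(z)^2}\Big\}\le C(z).$$
Since $G'(\eta)=-e^{\kappa\eta}g'(\eta)\ge0$ on $[\eta^*,\infty)$, at $z=2.4$ we have $G(\zeta)\le G(1.7)<D(2.4)$. For $z\ge2.4$,
$$\frac{d}{dz}\log\frac{D(z)}{G(\zeta)}=\frac{2\phi(z)}{\Phi(z)}+v(\zeta)+\frac1\kappa-2\kappa>0,$$
because $v(\zeta)\ge v(1.5)>2.27$. Hence $D(z)\ge G(\zeta)$, and $(C(z),D(z))\in\mathcal S$. □

**Proof of Theorem 4.** The functions $w_1,\ldots,w_N$ are linearly independent. Hence so are $1,xw_1(x),\ldots,xw_N(x)$, and they remain independent on some finite set $\mathcal X$ containing zero.

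For a variable $X$ with support $\mathcal X$, put
$$u_i=w_i\,(F^{-1})',\qquad c_i=E\{Xu_i(X)\}/E\{u_i(X)\}.$$
The $c_i$ tend to zero as the distribution of $X$ concentrates at zero. Fix a distribution for which $1,(x-c_1)w_1(x),\ldots,(x-c_N)w_N(x)$ are still independent on $\mathcal X$.

Choose $y_0,y_1\in\mathcal Y$ with $F^{-1}(\mathcal X)\subset(y_0,y_1)$. For a function $f$ with $Ef(X)=0$ and small $\varepsilon$, let $Y\in\{y_0,y_1\}$ satisfy
$$E(Y\mid X)=F^{-1}(X)+\varepsilon f(X).$$
The distribution of $Y$ depends on neither $f$ nor $\varepsilon$. At $\varepsilon=0$, every fit is $(\alpha,\beta)=(0,1)$. Applying the implicit function theorem to (2.1) gives
$$\beta(L_i)=1+\varepsilon\,\frac{E\{(X-c_i)w_i(X)f(X)\}}{E\{(X-c_i)^2u_i(X)\}}+o(\varepsilon).$$
By linear independence, the $N$ coefficients of $\varepsilon$ can be prescribed freely, subject to $Ef(X)=0$.

For each $j$, choose $f_j$ so that the $i$th coefficient is minus the position of $j$ in the $i$th ranking. For small $\varepsilon>0$, the resulting $p$ distributions of $(X_j,Y)$ have positive slopes in the required orders. They share the marginal distribution of $Y$, so they can be joined by making the $X_j$ conditionally independent given $Y$. The $X_j$ are identically distributed, so standardization multiplies all slopes by the same constant. □

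**Proof of Theorem 5.** Put $\theta_i(x)=\alpha_i+x^T\boldsymbol\beta_i$. Suppose that no such distribution exists, and take $A_1,A_2$ from Lemma 1. Use affine coordinates on $\mathbb R^d$ whose first two components are $\theta_1$ and $\theta_2$.

The difference $m_2-m_1$ has the sign of $\theta_2-H(\theta_1)$. By (A.2), both $A_i$ vanish on the surface $\theta_2=H(\theta_1)$. One of them is a nonzero affine function, so $H$ is affine and
$$A_i=c_i\{\theta_2-H(\theta_1)\},$$
where $c_1,c_2\ge0$ are not both zero.

Fix $\theta_1=F_1(\mu)$. Divide (A.1) by $\theta_2-H(\theta_1)>0$, and let this quantity tend to zero. As in the proof of Theorem 1, we obtain
$$c_2w_2(F_2(\mu))=c_1w_1(F_1(\mu))\quad\text{for every }\mu\in I.$$
In particular, both constants are positive. Since $F_2'/F_1'$ is constant, $q_2''/q_1''$ is constant as well. The pairs are therefore equivalent, a contradiction. □

## References

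[1] Amemiya, T. (1981). Qualitative response models: a survey. *J. Econom. Lit.*, **19**, 1483–1536.

[2] Barczy, M. and Páles, Zs. (2023). Comparison and equality of generalized ψ-estimators. arXiv:2309.04773.

[3] Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *J. Amer. Statist. Assoc.*, **111**, 1266–1277.

[4] Daróczy, Z. and Páles, Zs. (1982). On comparison of mean values. *Publ. Math. Debrecen*, **29**, 107–115.

[5] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B*, **70**, 849–911.

[6] Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.*, **38**, 3567–3604.

[7] Friedman, J., Hastie, T. and Tibshirani, R. (2000). Additive logistic regression: a statistical view of boosting. *Ann. Statist.*, **28**, 337–407.

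[8] Gündüz, N. and Fokoué, E. (2015). On the predictive properties of binary link functions. arXiv:1502.04742.

[9] Han, X. (2019). Nonparametric screening under conditional strictly convex loss for ultrahigh dimensional sparse data. *Ann. Statist.*, **47**, 1995–2022.

[10] Li, K.-C. and Duan, N. (1989). Regression analysis under link violation. *Ann. Statist.*, **17**, 1009–1052.

[11] Owen, A. B. and Roediger, P. A. (2014). The sign of the logistic regression coefficient. *Amer. Statist.*, **68**, 297–301.

[12] Patton, A. J. (2020). Comparing possibly misspecified forecasts. *J. Bus. Econom. Statist.*, **38**, 796–809.

[13] Reid, M. D. and Williamson, R. C. (2010). Composite binary losses. *J. Mach. Learn. Res.*, **11**, 2387–2422.

[14] Saari, D. G. (1984). The ultimate of chaos resulting from weighted voting systems. *Adv. in Appl. Math.*, **5**, 286–308.

[15] Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. *Ann. Math. Statist.*, **24**, 130–132.

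[16] Zhang, C., Guo, X. and Chai, Y. (2016). Screening-based Bregman divergence estimation with NP-dimensionality. *Electron. J. Stat.*, **10**, 2039–2065.
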